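# The Cost of Finding Case Splits in Abstract Interpretation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Case splitting makes abstract interpretation more precise. The program logic APPL of Baldan, Bruni, Ranzato and Rigo explains when a split is sound, but leaves open how to find useful splits. We determine the cost of competing with the best choice.

Suppose that a triple about a program with loops nested $d$ deep has an APPL derivation of size $S$ over an integer template domain. Suppose also that its covers come from half-space splits and that its loop invariants use a given list of thresholds. We give a sound analyser that proves the triple, without seeing the derivation, in $N^{O(d+\log S)}$ domain operations. Here $N$ bounds $S$, the input size and the bit length of constants. For analysers that treat transfer functions as black boxes, the exponent is optimal up to a constant factor.

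The upper bound follows from a theorem about Hoare-style proofs with decision-tree assertions. With larger exponents, that theorem also covers disjoint covers by boxes and loop invariants partitioned by few predicates. With unbounded loop nesting, or with decision-list invariants, it is NP-hard to distinguish triples with short proofs from false ones. The analyser reasons outside APPL, and with good reason: finding an APPL derivation is NP-hard even for loop-free programs that have one of polynomial size.

## 1 Introduction

An abstract interpreter [2] describes the states at a program point by one abstract value. When this is too coarse, the usual remedy is to analyse several cases separately and merge them later. Trace partitioning [3, 4], dynamic partitioning [5, 6] and the decision trees of Astrée [7] all work this way. The cases are chosen by heuristics or by the user.

Baldan, Bruni, Ranzato and Rigo [1] gave this practice a proof theory. In their logic APPL, an analysis is a derivation. A case split is an application of the rule (join) to a *dense* cover of the precondition, which in template domains means that the union of the pieces equals their abstract join. They ask what guarantees a splitting strategy could offer, and whether proof search can discover a minimal sufficient decomposition.

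**Research question.** Since derivations have a size, the matter can be put quantitatively.

> *If some way of splitting gives a proof of size $S$, how much work does an analyser need when it is not told the splits?*

**The challenges.** There are two obstacles.

*Challenge 1: Splits interact.* A split may bring no benefit until many others have been made. Trying all combinations takes time exponential in $S$. Moreover, a numerical split with $B$-bit constants has about $2^B$ possible positions.

*Challenge 2: Splits and invariants depend on each other.* The useful splits in a loop body depend on the invariant, and the provable invariants depend on the splits.

**Our contribution.** We describe a single analyser that is parametric in the abstract domain. It assumes a predicate at a program point, tries recursively to refute the assumption, and records the negation if it succeeds. Our main result, Theorem 5.6, shows that shallow nesting of such assumptions matches every small derivation in a broad class.

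The table lists its main instances. In all of them, transfer functions are monotone, loop invariants are built from an explicit list of thresholds, and $d$ is the loop depth. The APPL rows concern integer template domains and programs without Kleene star.

| Proof of size $S$ | Domain operations |
|---|---|
| APPL, covers from half-space splits | $N^{O(d+\log S)}$ |
| APPL, each cover cut out by $\kappa$ linear forms, overlaps allowed | $N^{O(d+\kappa\log S)}$ |
| APPL, arbitrary disjoint covers by boxes | $N^{O(d+\log^2 S)}$ |
| A decision tree at each program point, invariants partitioned by $O(\log S)$ thresholds | $N^{O((d+\log S)\log S)}$ |

These bounds are quasi-polynomial when $d$ and $\kappa$ are polylogarithmic. The analyser combines known techniques, credited in §7. What is new is the guarantee, together with the lower bounds.

**Summary.**

- We bound the cost of proving a triple in terms of its smallest partitioning proof in the above classes (§5).
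- We show that the exponent $d+\log S$ is optimal for black-box analysers, including randomised ones (Theorem 6.2).
- We show that unbounded loop depth, decision-list invariants and unrestricted covers each make the problem NP-hard or coNP-hard (Theorem 6.3).
- We show that search inside APPL is NP-hard already without loops (Theorem 6.4).

## 2 Illustrative Example

Consider the example of [1], started from $x=-4$, $z=0$:
$$\mathbf{while}\ x<5\ \mathbf{do}\ (z:=x*x;\ x:=x+1).$$
Interval analysis evaluates $[-4,4]*[-4,4]$ to $[-16,16]$ and misses $z\ge0$. In [1], the user repairs this by splitting at $x=0$.

Give our analyser the thresholds $x\ge-4$, $x\le5$, $z\ge0$, $z\le16$ and their complements. To test whether the body preserves $z\ge0$, it assumes the four bounds at the entry of the body and $z\le-1$ at its exit. It then tries further assumptions $x\le c$ at the entry, choosing $c$ by bisection. Propagation refutes $x\le0$, so the analyser records $x\ge1$. Propagation refutes this too. Hence $z\ge0$ is preserved.

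A second example explains the logarithm. From $u=v=0$, run $n$ copies of
$$\mathsf{skip}+(u:=1-u;\ v:=1-v)$$
and then test $u\ne v$. Two boxes per program point show that the test never succeeds, although there are $2^n$ paths.

The analyser can reason about a hypothetical execution that passes the test. It assumes values for $u$ and $v$ after $n/2$ blocks. If they differ, equality was lost in the first half. If they agree, it was lost in the second half. After $O(\log n)$ nested assumptions, the loss is confined to one branch of one block, where propagation refutes it. The general proof applies this halving to a derivation instead of a program.

## 3 Programs and Partitioning Proofs

### 3.1 Commands and Abstract Domains

We use the language of [1] without Kleene star:
$$r::=e\mid r;r\mid r+r\mid\mathsf{fix}(r).$$
Each elementary command $e$ denotes a relation on a set $\Sigma$ of states, and $\mathsf{skip}$ denotes the identity. The three constructs denote composition, union and reflexive-transitive closure. We write $\mathbf{while}\ b\ \mathbf{do}\ r$ for $\mathsf{fix}(b?;r);\neg b?$.

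The *loop depth* of $r$ is the nesting depth of $\mathsf{fix}$ in $r$. A triple $\langle h\rangle\,r\,\langle k\rangle$ is *true* if every terminating execution of $r$ from $h$ ends in $k$.

**Definition 3.1 (Abstract domain).** An *abstract domain* is a family $A\subseteq\wp(\Sigma)$ that contains $\varnothing$ and $\Sigma$, is closed under binary intersection, and has binary least upper bounds $\sqcup$. Each $e$ has a monotone *transformer* $e^\sharp:A\to A$ such that $e^\sharp(g)$ contains the image of $g$ under $e$. We assume that $e^\sharp(\varnothing)=\varnothing$ and that $\mathsf{skip}^\sharp$ is the identity. A *domain operation* is an intersection, a join, an inclusion test or an application of a transformer. ◊

**Definition 3.2 (Predicates and thresholds).** We fix a finite set $\Pi\subseteq A$ of *predicates*, closed under complement $p\mapsto\bar p$. It is given as a union of $m$ chains under inclusion. Each chain has at most $2^{B+1}$ members, accessible by index. We also fix an explicit list $\Theta\subseteq\Pi$ of *thresholds*, nonempty and closed under complement. ◊

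**Example 3.3 (Template domains).** Let $\Lambda$ be a finite set of integer linear forms over integer variables, containing the variables and closed under negation. The template domain consists of the intersections of half-spaces $\ell\le c$ with $\ell\in\Lambda$ and $c\in\mathbb Z$. Each $\ell$ gives a chain of predicates, with $-2^B\le c<2^B$. Boxes and octagons are instances in which the lattice operations take polynomial time. ◊

### 3.2 Flow Graphs

We associate with $r$ an acyclic graph $G(r)$ with a source $\mathit{in}$ and a sink $\mathit{out}$.

- $G(e)$ and $G(\mathsf{fix}(r'))$ consist of one edge, labelled by the command. A loop body has its own separate graph.
- $G(r_1;r_2)$ identifies the sink of $G(r_1)$ with the source of $G(r_2)$.
- $G(r_1+r_2)$ has a new source and a new sink, the *entry* and *exit* of the choice. Four $\mathsf{skip}$ edges link them to the sources and sinks of $G(r_1)$ and $G(r_2)$.

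A command of size $n$ has at most $2n$ nodes. The graph does not depend on how sequential compositions are bracketed.

Two nodes are *parallel* if neither is reachable from the other. A node other than the source either has one incoming edge, or is the exit of a choice and has two parallel predecessors. A *segment* is a pair $(a,b)$ of distinct nodes such that every path from $a$ to the sink passes through $b$.

**Lemma 3.4 (Paths).** *A source-to-sink path passes through $v$ if and only if it contains no node parallel to $v$.*

*Proof.* No two nodes of a path are parallel. Conversely, a path that avoids $v$ must, at some choice having $v$ in one branch, take the other branch. This follows by induction on $r$. The nodes of that other branch are parallel to $v$. ∎

### 3.3 Derivations

The analyser will compete with a calculus more liberal than APPL. Its judgements have the form $\langle h\rangle\,a,b\,\langle k\rangle$, where $(a,b)$ is a segment and $h,k\subseteq\Sigma$ need not belong to $A$. We write $\langle h\rangle\,r\,\langle k\rangle$ for the segment from the source to the sink of $G(r)$.

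| Rule | Premises and side conditions | Conclusion |
|---|---|---|
| (triv) | $h=\varnothing$ or $k=\Sigma$ | $\langle h\rangle\,a,b\,\langle k\rangle$ |
| (basic) | $a\xrightarrow{e}b$ is the only edge leaving $a$, and $e^\sharp(g)\subseteq k$ for all $g\in A$ with $g\subseteq h$ | $\langle h\rangle\,a,b\,\langle k\rangle$ |
| (seq) | $\langle h\rangle\,a,c\,\langle k'\rangle$ and $\langle k'\rangle\,c,b\,\langle k\rangle$ | $\langle h\rangle\,a,b\,\langle k\rangle$ |
| (cons) | $\langle h'\rangle\,a,b\,\langle k'\rangle$, with $h\subseteq h'$ and $k'\subseteq k$ | $\langle h\rangle\,a,b\,\langle k\rangle$ |
| (meet) | $\langle h\rangle\,a,b\,\langle k_1\rangle$ and $\langle h\rangle\,a,b\,\langle k_2\rangle$ | $\langle h\rangle\,a,b\,\langle k_1\cap k_2\rangle$ |
| (branch) | $\langle h\rangle\,a_i,b\,\langle k\rangle$ for both successors $a_1,a_2$ of a choice entry $a$ | $\langle h\rangle\,a,b\,\langle k\rangle$ |
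| (join) | $\langle h_i\rangle\,a,b\,\langle k\rangle$ for $1\le i\le q$, with $h\subseteq\bigcup_i h_i$ | $\langle h\rangle\,a,b\,\langle k\rangle$ |
| (inv) | $\langle I\rangle\,r'\,\langle I\rangle$, where $a\to b$ is labelled $\mathsf{fix}(r')$ | $\langle I\rangle\,a,b\,\langle I\rangle$ |

A derivation is a finite tree. Its *size* is its number of rule applications, including those for loop bodies. In (branch), the node $b$ may lie beyond the exit of the choice, which expresses partitioning by control flow.

### 3.4 Rank, Order and Width

Let $\Gamma\subseteq\Pi$ be nonempty and closed under complement. It stands for the predicates that a particular derivation uses. The analyser does not know $\Gamma$.

**Definition 3.5 (Rank, order and width).**

1. A leaf of a decision tree has *rank* $0$. An inner node has the larger of its children's ranks if they differ, and their common rank plus one otherwise [8]. The rank of a set of states is the least rank of a tree that decides it by testing members of $\Gamma$.

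2. A *cell* of $P\subseteq\Theta$ is an intersection that selects $p$ or $\bar p$ for each $p\in P$. A set $I$ has *order* at most $\rho$ if there is a $P$ with $|P|<\rho$ such that, for each cell $c$, we have $I\cap c=c\cap\bigcap T_c$ for some $T_c\subseteq\Theta$.

3. A cover $h\subseteq\bigcup_i h_i$ has *width* at most $\kappa$ if the following holds for every nonempty $g\in A$ that lies in $h$ but in no single $h_i$. There are at most $\kappa$ predicates in $\Gamma$, each meeting $g$, such that every $h_i$ is disjoint from $g\cap p$ for one of these predicates $p$.

An *$(S,\rho,\kappa)$-derivation over $\Gamma$* has size at most $S$, assertions of rank at most $\rho$, and invariants of order at most $\rho$. Its covers with more than two pieces have width at most $\kappa$. ◊

A conjunction of predicates has rank at most $1$, however long it is. A tree with $q$ leaves has rank at most $\log_2q$, and placing conjunctions at its leaves adds at most $1$. The sets of order $1$ are the conjunctions of thresholds.

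**Proposition 3.6 (Covers of small width).** *Let $h\subseteq h_1\cup\dots\cup h_q$.*

1. *If the pieces lie in distinct leaf cells of a decision tree over $\Gamma$, the width is at most $2$.*
2. *If $h_i=h\cap c_i$, where the $c_i$ are conjunctions of members of $\Gamma$ taken from $\kappa$ fixed chains, the width is at most $\kappa$.*
3. *If $A$ is the box domain and the pieces are pairwise disjoint boxes with bounds in $\Gamma$, the width is at most $1+\log_2q$.*

*Proof.* Let $g$ be as in the definition of width.

(1) If $g$ lay in one leaf cell, it would lie in the piece of that cell. So we can follow the tree to the first test $p$ such that both $p$ and $\bar p$ meet $g$. Every leaf cell is disjoint from $g\cap p$ or from $g\cap\bar p$.

(2) In each chain, take the largest member $t$ of $\Gamma$ that does not contain $g$, if there is one, and select $\bar t$. Each $c_i$ has a conjunct that does not contain $g$. That conjunct is disjoint from the predicate selected for its chain.

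(3) For each variable, take the two endpoints of its range in $g$. Replace an infinite endpoint by a value of the range that lies beyond all constants of $\Gamma$ in that direction. Choose a random point of $g$ by selecting one of the two values for each variable independently.

Say that a piece *restricts* a variable if its range does not contain the range in $g$. A piece that restricts $l$ variables contains the random point with probability at most $2^{-l}$. Some piece, say $h_1$, contains it with probability at least $1/q$, and so restricts $l\le\log_2q$ variables. For each of these it admits exactly one of the two values, so exactly one of its bounds cuts $g$. Thus
$$\varnothing\ne g\cap h_1=g\cap p_1\cap\dots\cap p_l,\qquad l\ge1.$$

Any other nonempty box $g\cap h_i$ is disjoint from $g\cap h_1$ in some variable, and $h_1$ must restrict that variable. Hence $h_i$ is disjoint from some $g\cap p_u$. Finally, $h_1$ is disjoint from the nonempty set $g\cap\bar p_1$. So $\bar p_1,p_1,\dots,p_l$ suffice. ∎

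## 4 The Analyser

An *annotation* $x$ of $r$ maps the nodes of $G(r)$ to $A$. Annotations are ordered pointwise by $\le$. We use two constructions.

- The annotation $[h,k]$ has value $h$ at the source, $k$ at the sink and $\Sigma$ elsewhere.
- The annotation $x|_{v,p}$ is obtained from $x$ by intersecting $x(v)$ with $p$ and emptying all nodes parallel to $v$. It expresses the assumption that the execution visits $v$ in a state satisfying $p$.

The analyser has two global parameters, $\rho\ge1$ and a number of rounds $R$. It consists of two mutually recursive procedures indexed by a *level* $j\ge0$. A call of $\mathrm{Sat}$ *refutes* if its result is empty at the sink.

**Procedure $\mathrm{Sat}_j(r,x)$.** Repeat the following two phases $R$ times, then return $x$.

*Propagation.* Visit the nodes $b\neq\mathit{in}$ in topological order.

- If the only edge into $b$ is $a\xrightarrow{e}b$, intersect $x(b)$ with $e^\sharp(x(a))$.
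- If $b$ is a choice exit with predecessors $b_1,b_2$, intersect $x(b)$ with $x(b_1)\sqcup x(b_2)$.
- If $a\to b$ is labelled $\mathsf{fix}(r')$, first intersect $x(b)$ with $\mathrm{Inv}_j(r',x(a),\varnothing)$. Then set $x(b)$ to $\varnothing$ if $x(a)=\varnothing$, or if $x(b)$ is disjoint from $\mathrm{Inv}_j(r',x(a),P)$ for some $P\subseteq\Theta$ with $|P|<\rho$.

*Probing* (only if $j>0$). Let $y$ be a copy of $x$. Do the following for each node $v$ and each chain $p_1\subseteq\dots\subseteq p_L$.

- Call an index $i\in\{1,\dots,L\}$ *refuted* if $\mathrm{Sat}_{j-1}(r,y|_{v,p_i})$ refutes. By convention, $0$ is refuted and $L+1$ is not.
- Find by bisection a refuted $i$ such that $i+1$ is not refuted.
- If $i>0$, intersect $x(v)$ with $\bar p_i$.

Bisection keeps a refuted lower index and an unrefuted upper index. It therefore succeeds in $O(B+1)$ calls, whether or not the answers are monotone in $i$.

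**Procedure $\mathrm{Inv}_j(r',g,P)$.** For each cell $c$ of $P$, set $T_c=\{t\in\Theta\mid g\cap c\subseteq t\}$. Write $z_c$ for the current value of $c\cap\bigcap T_c$. While there are cells $c,c'$ and a threshold $t\in T_{c'}$ such that
$$\mathrm{Sat}_j\big(r',[z_c,\ c'\cap\bar t\,]\big)$$
does not refute, delete $t$ from $T_{c'}$. Return $\bigcup_c z_c$, represented as a list. For $P=\varnothing$ the result is a single element of $A$.

A *run* of $r$ is a source-to-sink path with a state at each node, such that consecutive states are related by the command on the edge. It *obeys* $x$ if its state at each visited node $v$ lies in $x(v)$.

**Lemma 4.1 (Soundness).** *Every run that obeys $x$ obeys $\mathrm{Sat}_j(r,x)$.*

*Proof.* We use induction on the loop depth and then on $j$.

The set returned by $\mathrm{Inv}_j(r',g,P)$ contains $g$. It is also preserved by $r'$. Indeed, suppose a run of $r'$ starts in $z_c$ and ends in a cell $c'$ but outside some $t\in T_{c'}$. This run obeys $[z_c,c'\cap\bar t\,]$. By induction the corresponding call does not refute, so the procedure could not have stopped. Together with the soundness of the transformers, this shows that propagation loses no run.

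In probing, a run that obeys $y$ and visits $v$ inside $p_i$ also obeys $y|_{v,p_i}$, by Lemma 3.4. By induction, $i$ is then not refuted. So probing loses no run either. ∎

**Lemma 4.2 (Cost).** *Let $r$ have loop depth $d$. Let $N\ge2$ bound the size of $r$, $m$, $B$ and $|\Theta|$, and let $R=N^{O(1)}$. Then $\mathrm{Sat}_j(r,x)$ uses $N^{O(1+j+\rho d)}$ domain operations.*

*Proof.* An invocation makes $N^{O(1)}$ calls at level $j-1$. For each loop edge it considers $N^{O(\rho)}$ sets $P$. Each set causes at most $2^\rho N$ deletions, and each search for a deletion takes at most $4^\rho N$ calls on the body. So, for a constant $c$, the cost satisfies
$$C(j,d)\le N^c\big(1+C(j-1,d)\big)+N^{c\rho}\,C(j,d-1),$$
where terms with a negative argument vanish. The bound follows by induction. ∎

## 5 Matching Small Derivations

We show that a call that fails to refute leaves behind a combinatorial object, which we call a witness. We then show that no witness of high level can contradict a small derivation. Fix $\Gamma$ and $\rho$.

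### 5.1 Witnesses

**Definition 5.1 (Witness).** By induction on the loop depth and then on $j$, an annotation $x$ of $r$ is a *$j$-witness* if the following hold.

- **(W1)** $x(\mathit{out})\ne\varnothing$.
- **(W2)** $x(b)\subseteq e^\sharp(x(a))$ whenever $a\xrightarrow{e}b$ is the only edge into $b$, and $x(b)\subseteq x(b_1)\sqcup x(b_2)$ at every choice exit.
- **(W3)** Suppose $a\to b$ is labelled $\mathsf{fix}(r')$ and $x(b)\ne\varnothing$. Then $x(a)\ne\varnothing$. Moreover, for each $I$ of order at most $\rho$ with $x(a)\subseteq I$ and $x(b)\cap I=\varnothing$, the body $r'$ has a $j$-witness $y$ with $y(\mathit{in})\subseteq I$ and $y(\mathit{out})\cap I=\varnothing$.
- **(W4)** If $j>0$, then for each node $v$ and each $p\in\Gamma$ meeting $x(v)$, there is a $(j-1)$-witness below $x|_{v,p}$. ◊

Walking backwards from the sink, (W1)–(W3) give a source-to-sink path on which $x$ is nowhere empty. We call it a *live path*.

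**Lemma 5.2 (Failure yields a witness).** *Let $r$ have size at most $n$, and let $R>2n|\Gamma|$. If $x'=\mathrm{Sat}_j(r,x)$ is nonempty at the sink, there is a $j$-witness $y$ with $x'\le y\le x$.*

*Proof.* We use induction on the loop depth and then on $j$.

Call a round *quiet* if, for every node $v$, each $p\in\Gamma$ that meets the value at $v$ after propagation still meets it at the end of the round. Values only decrease, so at most $2n|\Gamma|$ rounds fail to be quiet. Let $y$ be the annotation after propagation in a quiet round. Then $x'\le y\le x$, and (W1) and (W2) hold.

For (W3), suppose $y(b)\ne\varnothing$. Propagation ensures $y(a)\neq\varnothing$. Let $I=\bigcup_c(c\cap\bigcap T^I_c)$, where $c$ ranges over the cells of some $P$ with $|P|<\rho$. Suppose that $I$ contains $y(a)$ and misses $y(b)$.

The call $\mathrm{Inv}_j(r',y(a),P)$ starts with $T^I_c\subseteq T_c$ for all $c$. Its result meets $y(b)$, so it is not contained in $I$. Hence the call deletes from some $T_{c'}$ a threshold $t\in T^I_{c'}$. Just before the first such deletion, every $z_c$ lies in $I$, and some call $\mathrm{Sat}_j(r',[z_c,c'\cap\bar t\,])$ does not refute. Since $c'\cap\bar t$ misses $I$, induction gives the required witness.

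For (W4), let $p\in\Gamma$ meet $y(v)$. Write $p=p_l$ in its chain, and let $i$ be the index found by bisection. If $l\le i$, probing would have made the value at $v$ disjoint from $p$, contradicting quietness. So $i+1\le l$. As $i+1$ is not refuted, induction gives a $(j-1)$-witness below $y|_{v,p_{i+1}}\le y|_{v,p}$. ∎

The procedure need not reach a fixpoint, which could take exponentially many rounds in $B$. One round without progress on $\Gamma$ is enough.

### 5.2 Witnesses and Triples

A witness $x$ *satisfies* $\langle h\rangle\,a,b\,\langle k\rangle$ if $x(a)\cap h=\varnothing$ or $x(b)\subseteq k$. It *violates* the triple if
$$x(a)\subseteq h,\qquad x(b)\cap k=\varnothing,\qquad x(v)=\varnothing\ \text{ for all } v \text{ parallel to } a.$$
Both properties pass to smaller witnesses. If $x$ violates the triple, a live path passes through $a$ by Lemma 3.4, and hence through $b$. So $x(a)$ and $x(b)$ are nonempty, and $x$ does not satisfy the triple.

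**Lemma 5.3 (Deciding a triple).** *Let $h$ and $k$ have rank at most $\rho$, and let $x$ be a $j$-witness with $j\ge2\rho+1$. Some witness below $x$, of level at least $j-2\rho-1$, satisfies or violates $\langle h\rangle\,a,b\,\langle k\rangle$.*

*Proof.* If $x(a)=\varnothing$, take $x$. Otherwise some member of $\Gamma$ meets $x(a)$, and one use of (W4) empties all nodes parallel to $a$.

Next descend a tree of rank at most $\rho$ for $h$. If the current value at $a$ lies on one side of the current test, follow that side. Otherwise it meets both sides, and we use (W4) to enter a child whose rank is smaller than its parent's. We reach a leaf after at most $\rho$ uses of (W4). The value at $a$ is then contained in $h$ or disjoint from it.

Do the same for $k$ at $b$. The resulting witness satisfies or violates the triple. ∎

**Lemma 5.4 (Local soundness).** *If a witness violates the conclusion of a rule other than (inv), it fails to satisfy some premise. In particular, no witness violates an instance of (triv) or (basic).*

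*Proof.* Let $x$ violate $\langle h\rangle\,a,b\,\langle k\rangle$ and satisfy all premises. Fix a live path, which passes through $a$ and $b$. It suffices to show $x(b)\subseteq k$, since $x(b)$ is nonempty and misses $k$.

For (triv), $h$ is nonempty, so $k=\Sigma$. For (basic), any other predecessor of $b$ is parallel to $a$ and has an empty value. Thus $x(b)\subseteq e^\sharp(x(a))\subseteq k$.

For (cons) and (meet), $x(a)$ meets the precondition of every premise, so $x(b)$ lies in their postconditions. For (join), $x(a)$ meets some $h_i$, and that premise gives the claim.

For (seq), the first premise gives $x(c)\subseteq k'$. The live path passes through $c$, so $x(c)\ne\varnothing$ and the second premise applies.

For (branch), the live path passes through some $a_i$. Then $\varnothing\ne x(a_i)\subseteq x(a)\subseteq h$, and that premise applies. ∎

For integers $S\ge2$, $\rho\ge1$, $\kappa\ge2$ and $d\ge0$, put
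$$J=(6\rho+3)\big(\lfloor\log_2S\rfloor+d+1\big)+\lfloor\kappa\ln S\rfloor+1.$$

**Lemma 5.5 (Halving).** *Let $r$ have loop depth $d$. No $J$-witness of $r$ violates the conclusion of an $(S,\rho,\kappa)$-derivation over $\Gamma$.*

*Proof.* Suppose one does. We maintain a witness $x$, a node $\tau$ of the derivation whose triple $x$ violates, and a set of *discarded* nodes whose triples $x$ satisfies. Initially $\tau$ is the root and nothing is discarded.

A node is *open* if it lies in the subtree of $\tau$ but in the subtree of no discarded node. Let $\mu(\tau')$ count the open nodes in the subtree of $\tau'$, and put $\mu=\mu(\tau)$. The node $\tau$ will always be open, so $1\le\mu\le S$.

A step begins at $\tau$. Move repeatedly to a premise whose count exceeds $\mu/2$. Stop when there is none or when the current rule is (inv). This reaches an open node $\tau'$ with $\mu(\tau')>\mu/2$, whose triple concerns the current graph. Decide that triple by Lemma 5.3, replacing $x$ by the smaller witness. There are four cases.

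*Case 1: $\tau'$ is satisfied.* Then $\tau'\ne\tau$. Discard $\tau'$, which at least halves $\mu$.

*Case 2: $\tau'$ is violated and its rule is (inv).* By (W3), the body has a witness of the same level that violates the premise. Continue with this witness and with the premise as $\tau$. Nothing in its subtree has been discarded, so we forget the discarded nodes. The count $\mu$ does not increase.

*Case 3: $\tau'$ is violated and has another rule, with at most two premises.* Decide the premises. By Lemma 5.4, one of them is violated. It is not discarded, and is therefore open. Make it the new $\tau$. Its count is at most $\mu/2$, by the choice of $\tau'$.

*Case 4: $\tau'$ is violated and is a (join) with more than two premises.* Let $a$ be the start of its segment, and let $W\le\mu$ be the sum of the counts of its premises. While $x(a)$ lies in no piece, do the following.

By the definition of width, some $p\in\Gamma$ meets $x(a)$ and has this property: the premises whose pieces miss $x(a)\cap p$ have total count at least $W/\kappa$. Use (W4) to pass to a witness below $x|_{a,p}$. These premises are now satisfied, and we discard them.

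Each repetition multiplies $W$ by at most $1-1/\kappa$. By Lemma 5.4, some premise is always unsatisfied and hence open, so $W\ge1$ throughout. The repetition therefore stops, with $x(a)$ inside some piece. The corresponding premise is violated, and we make it the new $\tau$. Its count is at most $\mu/2$ and at most the final $W$.

We now count. Cases 1, 3 and 4 at least halve $\mu$, and Case 2 occurs at most $d$ times. So at most $\lfloor\log_2S\rfloor+d$ steps can be completed.

On the other hand, each step decides at most three triples, using at most $6\rho+3$ levels. If the repetitions in Case 4 use $l$ further levels over the whole process, then $S(1-1/\kappa)^l\ge1$, so $l\le\kappa\ln S$. Hence $J$ levels suffice to complete $\lfloor\log_2S\rfloor+d+1$ steps, a contradiction. ∎

### 5.3 The Main Theorem

**Theorem 5.6 (Matching all small derivations).** *Let $r$ have loop depth $d$, and let $N\ge2$ bound the size of $r$, $m$, $B$ and $|\Theta|$. Given $h\in A$ and integers $S\ge2$, $\rho\ge1$, $\kappa\ge2$, take $R=6N^2+1$ and*
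$$k^*=\mathrm{Sat}_{J+1}\big(r,[h,\Sigma]\big)(\mathit{out}).$$

1. *Computing $k^*$ takes $N^{O((\rho+\kappa)\log S+\rho d)}$ domain operations.*
2. *The triple $\langle h\rangle\,r\,\langle k^*\rangle$ is true.*
3. *Let $k$ be a conjunction of predicates. If $\langle h\rangle\,r\,\langle k\rangle$ has an $(S,\rho,\kappa)$-derivation over some $\Gamma$ with $|\Gamma|\le N$, then $k^*\subseteq k$.*

*Proof.* Parts (1) and (2) follow from Lemmas 4.2 and 4.1.

For (3), a conjunction needs at most one predicate from each chain. Add the conjuncts of $k$ and their complements to $\Gamma$. This increases neither ranks nor widths, and leaves $|\Gamma|\le3N$.

Suppose $k^*\not\subseteq t$ for a conjunct $t$ of $k$. Lemma 5.2 gives a $(J+1)$-witness $y\le[h,\Sigma]$ with $y(\mathit{out})\supseteq k^*$. Apply (W4) at the sink with $\bar t$. The resulting $J$-witness violates $\langle h\rangle\,r\,\langle k\rangle$, contradicting Lemma 5.5. ∎

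### 5.4 Instances

In the rest of the paper, APPL is taken over a template domain with its basis of singletons. Its *core rules* are (basic), (seq), (cons), (choice), (inv-fix), (join) and (meet). We read its rule (basic) with the transformer $e^\sharp$. Taking $e^\sharp$ to be the elementary semantics of [1] gives the rule exactly as stated there.

A cover is *split-generated* if it is obtained from one element by repeatedly replacing a piece $g$ with $g\cap\{\ell\le c\}$ and $g\cap\{\ell\ge c'\}$, where $c'\le c+1$. This is how [1] proposes to generate dense covers in template domains.

**Corollary 5.7 (APPL).** *Suppose that $\langle h\rangle\,r\,\langle k\rangle$, under some bracketing of $r$, has an APPL derivation of size at most $S\ge2$ from the core rules. Suppose that its constants lie in $[-2^B,2^B)$ and that its invariants are conjunctions of thresholds. Let $d$ be the loop depth, and let $N$ bound the size of $r$, $|\Lambda|$, $B$, $|\Theta|$ and $S$. Then the analyser proves the triple in*

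1. *$N^{O(d+\log S)}$ operations, if all covers are split-generated;*
2. *$N^{O(d+\kappa\log S)}$ operations, if the pieces of each cover are cut out of their join using at most $\kappa$ forms of $\Lambda$;*
3. *$N^{O(d+\log^2S)}$ operations, if the domain is boxes and each cover has pairwise disjoint pieces.*

*Proof.* Under any bracketing, a subcommand outside loops spans a segment of $G(r)$, and likewise within each loop body.

The rules (basic), (seq), (cons) and (inv-fix) of APPL are instances of ours. Its (choice) follows by extending each premise across the final $\mathsf{skip}$ edge and applying (branch). Its (meet) follows from (cons), our binary (meet) and (triv). The join of a dense family is its union, so its (join) follows from (cons) and ours.

The translation has size $O(S)$. Its assertions are conjunctions over a set $\Gamma$ of $O(|\Lambda|S)$ predicates, so we can take $\rho=1$.

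In (1), use (cons) to replace each $\ell\ge c'$ by $\ell\ge c+1$. The pieces then lie in distinct cells of a decision tree. Proposition 3.6 bounds the width in all three cases. Apply Theorem 5.6 with $O(N^2)$ in place of $N$. ∎

The size need not be known in advance. Trying $S=2,4,8,\dots$ until the triple is proved gives the same bounds.

**Remark 5.8 (Widening and narrowing).** In APPL, the conclusions of (rec-fix) and (widen) follow from their second premises by (cons). Rule (narrow) derives the postcondition $k\mathbin\Delta h'\supseteq k\cap h'$ from $\langle h\rangle\,\mathsf{fix}(r)\,\langle k\rangle$, $\langle k\rangle\,r\,\langle k'\rangle$ and $h\sqcup k'\subseteq h'$. If its first premise comes from an invariant $I$ with $h\subseteq I\subseteq k$, then (cons) and (meet) show that $I\cap h'$ is also an invariant.

An ascending phase followed by a descending phase therefore reduces to one (inv-fix), with linear overhead. The threshold requirement applies to the resulting invariant. ◊

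Partitions need not have nested scopes. A *partitioned annotation* gives each node $v$ a decision tree over $\Pi$ with a conjunction of predicates at each leaf. A *leaf value* is that conjunction intersected with the leaf's cell. Let $U_v$ be the union of the leaf values at $v$. The annotation is *inductive* if two conditions hold.

- For each edge $a\xrightarrow{e}b$ and each leaf value $g$ at $a$, we have $e^\sharp(g)\subseteq U_b$.
- For each loop edge $a\to b$, the body has an inductive annotation $U'$ with $U_a\cup U'_{\mathit{out}}\subseteq U'_{\mathit{in}}\subseteq U_b$. We call $U'_{\mathit{in}}$ the invariant of the loop.

**Corollary 5.9 (Decision-tree partitioning).** *Suppose that $r$ has loop depth $d$ and an inductive partitioned annotation with $S$ leaves in total, whose invariants have order $O(\log S)$. Let $N$ bound the size of $r$, $m$, $B$, $|\Theta|$ and $S$. For conjunctions of predicates $h\subseteq U_{\mathit{in}}$ and $k\supseteq U_{\mathit{out}}$, the analyser proves $\langle h\rangle\,r\,\langle k\rangle$ in $N^{O((d+\log S)\log S)}$ operations.*

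*Proof.* Derive $\langle U_a\rangle\,a,b\,\langle U_b\rangle$ for each subcommand by induction. For an elementary edge, use (join) over the leaf values and then (basic). For the other constructs, use (seq), (branch) and (inv), together with (cons).

The derivation has size $O(S)$ and uses $O(mS)$ predicates. Its assertions have rank at most $1+\log_2S$, and its covers have width at most $2$. Apply Theorem 5.6 with $O(N^2)$ in place of $N$. ∎

## 6 Lower Bounds

Throughout this section the domain is boxes. Ordinary tests and assignments have their best transformers. Call an APPL derivation *simple* if it uses core rules, split-generated covers and invariants that are conjunctions of thresholds. These are the derivations of Corollary 5.7(1).

### 6.1 Search Programs

Fix $M\ge2$ and $w,d\ge1$. We use $d$ counters $y_i=(y_{i,1},\dots,y_{i,w})$ in base $M$, with the most significant digit first. The command $\mathsf{next}_i$ is the sum, over $u=1,\dots,w$, of
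$$y_{i,u}<M-1?;\ \ y_{i,u+1}=M-1?;\dots;y_{i,w}=M-1?;\ \ y_{i,u}:=y_{i,u}+1;\ \ y_{i,u+1}:=0;\dots;y_{i,w}:=0,$$
where the first test is omitted for $u=1$.

Let $\mathsf{test}$ be a loop-free command built from tests whose transformers satisfy $e^\sharp(g)\subseteq g$. Define
$$F_{d+1}=\mathsf{test},\qquad F_i=\big(y_i:=0;\ \mathbf{while}\ y_{i,1}<M\ \mathbf{do}\ (F_{i+1};\mathsf{next}_i)\big).$$
The thresholds are $y\le c$ and $y>c$, for each digit $y$ and $-1\le c<M$. By *plain analysis* of $\mathsf{test}$ we mean composing its transformers and joining at choices.

**Lemma 6.1 (Search programs).** *Let $F_1$ have size $n$, and consider the triple $\langle\Sigma\rangle\,F_1\,\langle\varnothing\rangle$.*

1. *If every point of $\{0,\dots,M-1\}^{wd}$ passes $\mathsf{test}$, the triple is false.*
2. *If plain analysis of $\mathsf{test}$ maps one such point $\alpha$ to $\varnothing$, the triple has a derivation of size $O(wdn)$, with assertions of rank at most $1$, covers of width at most $2$ and invariants of order at most $2w-1$. For $w=1$, it is a simple APPL derivation.*

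*Proof.* (1) The counters run through all their values and the program terminates.

(2) Let $g_i$ be the box that fixes $y_1,\dots,y_{i-1}$ to $\alpha_1,\dots,\alpha_{i-1}$. We derive $\langle g_i\rangle\,F_i\,\langle\varnothing\rangle$ by downward induction. The case $i=d+1$ is the hypothesis.

For $i\le d$, use the invariant
$$I=g_i\cap\{y_i\le_{\mathrm{lex}}\alpha_i\}.$$
It holds after initialisation and contradicts the exit test. It is decided by a decision list, so its rank is at most $1$. It becomes a conjunction once the first $w-1$ digits have been compared with those of $\alpha_i$. That takes $2w-2$ thresholds, so its order is at most $2w-1$.

The set $I$ is the union of $g_{i+1}$ and the boxes
$$C_t=g_i\cap\{y_{i,u}=\alpha_{i,u}\text{ for all }u<t,\ \ y_{i,t}<\alpha_{i,t}\},\qquad1\le t\le w.$$
These pieces lie in distinct cells of a decision list. Apply (join) to the loop body with this cover. From $g_{i+1}$, the induction hypothesis gives $\varnothing$.

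The guard and every elementary command of $F_{i+1}$ map $C_t$ into itself. This gives a derivation of size $O(n)$ in which all assertions and invariants are $C_t$. It remains to consider the summands of $\mathsf{next}_i$.

- A summand with $u>t$ preserves $C_t$.
- A summand with $u<t$ is blocked by the test $y_{i,t}=M-1$.
- The summand $u=t$ keeps the earlier digits, gives $y_{i,t}\le\alpha_{i,t}$, and sets the later digits to zero. The resulting box lies in $I$.

Each $i$ contributes $O(wn)$ rule applications. For $w=1$, the set $I$ is a box and the cover is one half-space split. ∎

### 6.2 Black-Box Analysers

A *black-box analyser* sees the program text and may compute without restriction. It learns the meaning of an uninterpreted elementary command $e$ only by querying $e^\sharp$. It *handles* a class of derivations if it accepts their conclusions with probability at least $2/3$, and accepts false triples with probability at most $1/3$.

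**Theorem 6.2 (Optimality of the exponent).**

1. *Let $M$ be sufficiently large and $1\le\lambda\le\log_2M$. Handling simple APPL derivations of size $2^{\lambda+1}$, for loop-free programs over $M$ variables, requires at least $M^{\lambda/2}/6$ queries in the worst case.*
2. *Handling simple APPL derivations of size $O(d^2)$, for programs of size $O(d)$ and loop depth $d$ with $O(dM)$ thresholds, requires at least $M^d/3$ queries. For the derivations of Lemma 6.1(2) with general $w$, the bound is $M^{wd}/3$.*

For $d\le M$, all size parameters of the APPL instances are polynomial in $M$. Hence both terms of the exponent in Corollary 5.7(1) are necessary, up to constant factors. Taking also $w\le M$ shows the same for the term $\rho d$ in Theorem 5.6.

*Proof.* (1) Consider $\langle[0,1]^M\rangle\,e\,\langle\varnothing\rangle$. A box *fixes* a variable if it allows exactly one value for it. Define $f(g)=\varnothing$ if $g$ is empty or fixes at least $\sqrt M$ variables, and $f(g)=\Sigma$ otherwise. We modify $f$ in two ways.

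First, choose a uniformly random set $X$ of $\lambda$ variables. Let $e$ denote the empty relation. Let $e^\sharp$ agree with $f$, except that it returns $\varnothing$ on every box fixing all of $X$. Splitting on the variables of $X$ gives a simple derivation of size at most $2^{\lambda+1}$.

Second, choose a uniformly random $\sigma\in\{0,1\}^M$. Let $e$ denote $\{(\sigma,\sigma)\}$. Let $e^\sharp$ agree with $f$, except that it returns $\Sigma$ on every box containing $\sigma$. Now the triple is false.

Both transformers are monotone and sound. A fixed query distinguishes the first from $f$ only if it fixes fewer than $\sqrt M$ variables, including all of $X$. This has probability at most $M^{-\lambda/2}$. It distinguishes the second from $f$ with probability at most $2^{-\sqrt M}$.

Suppose the analyser makes at most $Q$ queries. Compare both experiments with a run against $f$ that uses the same coins and is cut off after $Q$ queries. The two acceptance probabilities differ by at least $1/3$, so
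$$Q\big(M^{-\lambda/2}+2^{-\sqrt M}\big)\ge1/3.$$
For large $M$ we have $2^{-\sqrt M}\le M^{-\lambda/2}$, which gives the claim.

(2) Use Lemma 6.1 with $\mathsf{test}=e$. If $e$ and $e^\sharp$ are identities, the triple is false.

Alternatively, choose a uniformly random point $\alpha$ and let $e$ block only $\alpha$. Set $e^\sharp(\{\alpha\})=\varnothing$, and $e^\sharp(g)=g$ otherwise. This transformer is monotone and sound, and Lemma 6.1(2) applies. A fixed query distinguishes it from the identity with probability at most $M^{-wd}$. Hence $Q\ge M^{wd}/3$. ∎

### 6.3 Explicit Programs

Below, "short" means bounded by a fixed polynomial in the size of the instance. We use the exponential time hypothesis (ETH) [9] in the form that 3-SAT on $\nu$ variables has no $2^{o(\nu)}$-time algorithm.

**Theorem 6.3 (Necessity of the restrictions).** *Consider the problem of distinguishing false triples from triples with a short derivation.*

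1. *For simple APPL derivations and unbounded loop depth, it is NP-hard. Under ETH, it has no algorithm running in time $N^{o(d)+\operatorname{polylog}N}$, with $N$ as in Corollary 5.7.*
2. *For one loop, assertions of rank at most $1$, covers of width at most $2$ and an invariant of unrestricted order, it is NP-hard.*
3. *For loop-free programs and APPL derivations with unrestricted dense covers, it is coNP-hard.*

*Proof.* Let $\varphi$ be a 3-CNF on $\nu$ variables. For (1) and (2), let $M$ be a power of two and let each digit encode $\log_2M$ Boolean variables.

Falsity of a literal is expressed by a sum of tests $y=c?$. Falsity of a clause is a composition of three such sums. Let $\mathsf{test}$ be the sum of these compositions over all clauses. It has size $O(M|\varphi|)$, and a point passes it exactly when it falsifies $\varphi$. Plain analysis of $\mathsf{test}$ is exact on single points.

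By Lemma 6.1, the triple has a short derivation if $\varphi$ is satisfiable, and is false otherwise.

For (1), take $w=1$, $M=2^{\lceil\log_2\nu\rceil}$ and $d=\lceil\nu/\log_2M\rceil$. The reduction is polynomial and $N=\nu^{O(1)}$. So $N^{o(d)+\operatorname{polylog}N}=2^{o(\nu)}$.

For (2), take $d=1$, $M=2$ and $w=\nu$.

For (3), let $r$ be the composition, over all clauses, of the sum of the tests for their literals. If $\varphi$ is satisfiable, then $\langle[0,1]^\nu\rangle\,r\,\langle\varnothing\rangle$ is false. Otherwise, the sub-boxes that falsify single clauses form a dense cover of $[0,1]^\nu$. Plain analysis maps each of them to $\varnothing$, so one (join) gives a short derivation. ∎

### 6.4 Search Inside APPL

Our analyser establishes the conclusion of a derivation, but does not return an APPL derivation of it. We show that doing so would be much harder, because APPL is sensitive to bracketing.

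We recall the semantics of [1] for boxes with the basis of singletons. A loop-free command $r$ maps a point $\sigma$ to a box $D_r(\sigma)$. For an elementary command, this is the least box containing its results. Moreover,
$$D_{r_1+r_2}(\sigma)=D_{r_1}(\sigma)\sqcup D_{r_2}(\sigma),\qquad D_{r_1;r_2}(\sigma)=\bigsqcup_{\sigma'\in D_{r_1}(\sigma)}D_{r_2}(\sigma').$$
The soundness theorem of [1] states that if $\langle h\rangle\,r\,\langle k\rangle$ is derivable, even with infinite covers, then $D_r(\sigma)\subseteq k$ for all $\sigma\in h$.

**Theorem 6.4 (Hardness of search in APPL).** *For loop-free commands with a given bracketing, it is NP-hard to distinguish triples with a short simple APPL derivation from triples with no APPL derivation.*

*Proof.* We nest the example that [1] uses to show that composition is not associative. Encode truth values by $\pm1$. Let $E_{\nu+1}$ be the sum, over the clauses of $\varphi$, of the composition of the tests that their literals are false. For $i\le\nu$, put
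$$E_i=\Big((y_i:=-1\ +\ y_i:=1);\big((y_i\ne0?);E_{i+1}\big)\Big);(y_i=0?).$$
Consider $\langle\Sigma\rangle\,E_1\,\langle\varnothing\rangle$.

Suppose that $\alpha$ satisfies $\varphi$. Let $g_i$ fix $y_1,\dots,y_{i-1}$ according to $\alpha$. We derive $\langle g_i\rangle\,E_i\,\langle\varnothing\rangle$ by downward induction. Plain analysis handles $i=\nu+1$.

For $i\le\nu$, the choice gives $g_i\cap\{-1\le y_i\le1\}$. Split this box into $y_i=\alpha_i$ and the rest. On the first piece, the induction hypothesis gives $\varnothing$. On the second, the guard gives $y_i=-\alpha_i$, which every elementary command of $E_{i+1}$ preserves. So both pieces have postcondition $y_i=-\alpha_i$, and the last test gives $\varnothing$. The total size is $O(\nu|E_1|)$.

Suppose instead that $\varphi$ is unsatisfiable. We claim that if the first $i-1$ coordinates of $\sigma$ are $\pm1$, then $D_{E_i}(\sigma)$ contains the point obtained from $\sigma$ by setting $y_i,\dots,y_\nu$ to zero.

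For $i=\nu+1$, this holds because some clause is false. For smaller $i$, apply the claim for $i+1$ to both results of the choice. The box before the last test then contains two points that have $y_{i+1}=\dots=y_\nu=0$ and differ only in having $y_i=-1$ and $y_i=1$. It therefore contains their midpoint, which passes the test.

Thus $D_{E_1}(\sigma)\ne\varnothing$, and no APPL derivation exists. ∎

Consequently, APPL derivations cannot be found in time quasi-polynomial in the input and the smallest derivation, unless NP has quasi-polynomial algorithms. Corollary 5.7 shows that the conclusions of short simple derivations of loop-free programs can nevertheless be established in such time.

## 7 Related Work

**Partitioning in abstract interpretation.** The logic APPL, density and the proof-search question come from [1]. Trace partitioning [3, 4] and dynamic partitioning [5, 6] supply mechanisms and heuristics for choosing cases. Gawlitza and Monniaux [10] compute optimal template invariants without merging paths inside loop bodies, using SMT solving, with exponential worst-case cost. Liang, Tripp and Naik [11] find minimal sufficient abstractions within a given parametric family. We know of no earlier analyser with a quasi-polynomial bound in terms of the smallest partitioning proof.

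**Reasoning under assumptions.** Nested assumptions are the basis of Stålmarck's method [12], which Thakur and Reps [13] extended to abstract domains. They also underlie Kullmann's generalised unit propagation (see [14]) and shaving in numerical constraint solving [15]. D'Silva, Haller and Kroening [16] lift conflict-driven learning to abstract domains. Our probing phase belongs to this family, and $\mathrm{Inv}$ is a partitioned form of Houdini [17].

**Proof complexity.** Rank and quasi-polynomial search for decision trees are due to Ehrenfeucht and Haussler [8]. Proposition 3.6(3) adapts their argument of branching on a short term. Beame and Pitassi [18] gave a quasi-polynomial search procedure for tree-like resolution, the closest propositional analogue of Theorem 5.6. The halving in Lemma 5.5 follows the game of Pudlák and Buss [19], and witnesses play the role of the Delayer of Pudlák and Impagliazzo [20]. Our setting adds control flow, unknown loop invariants, inexact transformers, covers with many pieces and exponentially long chains of predicates.

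Automating unrestricted resolution is NP-hard [21]. Singh, Liew, Vinyals and Ganesh [22] show that certain sequences of small interpolants give short runs of a nondeterministic CDCL solver. Corollary 5.9 concerns a different class of intermediate assertions and bounds a deterministic search.

**Invariant inference.** Feldman, Immerman, Sagiv and Shoham [23] prove that inferring short CNF invariants is $\Sigma_2^P$-complete and needs exponentially many Hoare queries. Theorem 6.3(2) is a simple result in the same spirit. Theorem 6.3(1) shows that hardness persists when every invariant is a single box, once nested loops are combined with case splits. Feldman, Sagiv, Shoham and Wilcox [24] infer decision-tree invariants with polynomially many SAT queries under a semantic fence condition. We need no such condition or oracle, but restrict the partition at loop heads.

## 8 Conclusion and Future Work

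For split-generated covers and threshold invariants, the black-box cost of matching every APPL derivation of size $S$ has exponent $\Theta(d+\log S)$. For programs with shallow loops, the precision of the best such choice of splits is therefore available at quasi-polynomial cost, although constructing the derivation itself is NP-hard.

**Future work.** We do not know whether the terms $\rho\log S$ and $\kappa\log S$ in Theorem 5.6 are optimal when $\rho$ and $\kappa$ grow. Our lower bound for the term $\log S$ uses an inexact transformer, and a matching bound for explicit programs remains open. We have not implemented the analyser or optimised its constants. Every level is sound, so its low levels could be evaluated directly against existing partitioning heuristics.
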